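\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[all]{xy}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}

\title{Breadth of Preferences, Backward Induction, and Subgame Perfect Equilibria: Lower Bounds and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In 2007, Le Roux extended Kuhn's theorem from real payoffs to acyclic preferences: topological sorting followed by backward induction yields one subgame perfect equilibrium of a finite sequential game. This paper determines how far one can go towards all equilibrium outcomes, and towards cyclic preferences. Strategies are pure and preferences are irreflexive throughout. First, there are two agents with acyclic preferences over $2N$ outcomes for whom every bottom-up procedure that finds all subgame perfect outcomes must pass $\Omega(2^N/\sqrt N)$ bits from some subgame to its parent. This bound is unconditional, and optimal up to a factor polynomial in $N$. Second, call breadth of a preference the largest size of an acyclic set of outcomes each of which has an improvement that the others lack. For every class of preferences closed under inverse images, deciding whether a given outcome is subgame perfect is polynomial if the breadth is bounded, and NP-complete for two agents otherwise. The same dichotomy holds for the existence of a subgame perfect equilibrium as soon as the class contains a cyclic preference. For Nash equilibria both questions are always polynomial. Third, under the strong exponential time hypothesis, the best exponent of the running time for breadth $m\geq 4$ lies between $m-1$ and $m+3$.
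\end{abstract}

\emph{Abstract sequential game, subgame perfect equilibrium, backward induction, multi-criteria game, lower bound, complexity dichotomy}

\section{Introduction}

\subsection{Finding One Equilibrium}

A sequential game is played on a finite tree, where agents move in turn until a leaf is reached. In 1953, Kuhn~\cite{Kuhn} proved by backward induction that such a game has a Nash equilibrium when payoffs are real numbers. The equilibrium so obtained is subgame perfect, a notion due to Selten~\cite{Selten} in 1965. In 2003, Krieger~\cite{Krieger} observed that backward induction may fail when payoffs are vectors, although Nash equilibria still exist.

In 2007, Le Roux~\cite{LR} allowed each agent an arbitrary binary relation over abstract outcomes. He proved that acyclicity of these preferences is equivalent to all games having a Nash equilibrium, and also to all games having a subgame perfect equilibrium. His proof repairs backward induction by first extending the preferences to total orders. In 2016, Le Roux and Pauly~\cite{LP} reached a Nash equilibrium by quadratically many improvement steps, again for acyclic preferences.

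These results provide one equilibrium under acyclicity. They do not say which outcomes can occur in a subgame perfect equilibrium. Nor do they say which games keep an equilibrium when some preference has a cycle.

\subsection{Finding All Equilibrium Outcomes}

With real payoffs, the subgame perfect outcomes of a game are determined by those of its immediate subgames, so backward induction on sets of outcomes finds them all. Seven~\cite[Theorem 3.1]{Seven} gives a recent statement of this recursion. In 2006, Littman, Ravi, Talwar and Zinkevich~\cite{LRTZ} gave a polynomial bottom-up algorithm for two agents with real payoffs and randomised strategies. They also showed that chance nodes make the search for an optimal equilibrium NP-hard.

In 2026, Bruy\`ere, Grandmont, Meunier and Raskin~\cite{BGMR} studied arbitrary relations over finitely many payoffs, for infinite plays on graphs whose payoffs are specified by automata. This is the work closest to the present one. They proved that constrained existence of a subgame perfect equilibrium is EXPTIME-complete, even with three payoffs per agent. Their lower bound concerns games described by graphs and automata, and does not apply to explicit finite trees. Their algorithm keeps track of sets of payoffs, of which there may be exponentially many.

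\subsection{Contribution}

This paper measures a preference by its \emph{breadth} and makes three main contributions.

First, backward induction cannot be repaired so as to find all subgame perfect outcomes from short summaries of the subgames. For one agent with any irreflexive preference over $N$ payoffs, facing an agent who wins or loses, Theorem~\ref{thm:summary} determines the necessary number of bits up to a factor $O(N)$. This number can be $2^{N-O(\log N)}$ for an acyclic preference, whereas the procedure of~\cite{LR} passes up a single outcome.

Second, Theorem~\ref{thm:dichotomy} classifies all classes of finite irreflexive preferences that are closed under inverse images, that is, under renaming, deleting and duplicating outcomes. The table below gives the result. Its polynomial entries hold for any number of agents, and its hardness entries for two agents.

\begin{center}
\begin{tabular}{l|c|c|c}
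 & \ bounded\ & unbounded breadth, & unbounded breadth,\\
 & breadth & all acyclic & some cycle\\
\hline
Nash: existence, given outcome & P & P & P\\
Subgame perfect: existence & P & always~\cite{LR} & NP-complete\\
Subgame perfect: given outcome & P & NP-complete & NP-complete
\end{tabular}
\end{center}

In particular, the given-outcome problem is NP-complete for two agents and two criteria. A variant of the proof shows the same for three of the selfish-benevolent agents of~\cite{LR}.

Third, the algorithm for breadth $m$ takes time $O(n^{m+3})$ on instances of size $n$. For $m\geq4$, Theorem~\ref{thm:seth} excludes time $O(n^{m-1-\varepsilon})$ under the strong exponential time hypothesis.

All three lower bounds come from one two-agent construction, called a ladder. Several other ingredients are borrowed. The recursion of Section~\ref{sect:upper} is a tree version of the deviation histories of~\cite{BGMR}. Bounding the number of unions of neighbourhoods by the size of induced matchings follows Belmonte and Vatshelle~\cite{BV}, and the word breadth comes from lattice theory. Distinguishing subgames by contexts is the Myhill--Nerode method for tree automata~\cite{TATA}. Splitting variables into blocks is standard in conditional lower bounds~\cite{PW}. The algorithm for Nash equilibria is the usual punishment argument (see, \textit{e.g.},~\cite{BBMU}) and is included for comparison.

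\subsection{Contents}

Section~\ref{sect:pre} deals with binary relations. Section~\ref{sect:games} recalls games and equilibria. Section~\ref{sect:upper} gives the upper bound. Section~\ref{sect:ladder} builds the ladders. Section~\ref{sect:lower} derives the lower bounds and applies them to examples.

\section{Preliminaries}\label{sect:pre}

This section defines breadth and shows that a class of unbounded breadth contains large members of a regular shape.

\subsection{Envy Sets and Breadth}

A \emph{preference} is an irreflexive relation $\prec$ on a finite set. When $x\prec y$, the element $y$ is called an \emph{improvement} of $x$. Let $U(x)$ be the set of improvements of $x$, and let $U(X)=\bigcup_{x\in X}U(x)$. A set $X$ is \emph{acyclic} if the restriction of $\prec$ to $X$ has no cycle.

\begin{definition}
An \emph{envy set} is a set $U(X)$ with $X$ acyclic, possibly empty. The family of envy sets is written $\E$. A set $X$ is \emph{independent} if it is acyclic and every $x\in X$ has an improvement outside $U(X\setminus\{x\})$. The \emph{breadth} of $\prec$ is the largest size of an independent set.
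\end{definition}

By topological sorting, a non-empty independent set can be listed as $x_0,\dots,x_r$, together with elements $y_0,\dots,y_r$, so that
\begin{equation}\label{eq:ind}
x_i\prec y_j \iff i=j,\qquad\text{and}\qquad x_i\not\prec x_j\ \text{ for } i\leq j.
\end{equation}
Conversely, (\ref{eq:ind}) implies that $x_0,\dots,x_r$ are distinct and form an independent set.

The first lemma generates and counts the envy sets.

\begin{lemma}\label{lem:envy}
Let $\prec$ be a preference of breadth $m$ on $N$ elements.
\begin{enumerate}
\item If $F\in\E$ and $x\notin F$, then $F\cup U(x)\in\E$. Every envy set is obtained from $\emptyset$ by such steps.
\item Every envy set is $U(X)$ for some independent $X$, and $2^m\leq|\E|\leq(N+1)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=U(X)$ with $X$ acyclic. If $x\notin F$, no arc within $X\cup\{x\}$ enters $x$, so this set is acyclic. Conversely, sort $X$ so that $x_i\not\prec x_j$ for $i<j$. Then $x_j\notin U(\{x_0,\dots,x_{j-1}\})$ for all $j$, which gives the required steps.

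A minimal subset of $X$ with the same image under $U$ is independent, and there are at most $(N+1)^m$ sets of size at most $m$. Finally, distinct subsets of an independent set have distinct images under $U$.\qed
\end{proof}

\subsection{Classes of Preferences}

Let $\prec$ be a preference on $P$ and let $\pi$ map a finite set $O$ to $P$. The \emph{inverse image} of $\prec$ relates $x$ to $y$ when $\pi(x)\prec\pi(y)$. It is the preference of an agent who receives the payoff $\pi(x)$ at the outcome $x$.

A set $X\subseteq O$ is acyclic if and only if $\pi(X)$ is, and its set of improvements is $\pi^{-1}(U(\pi(X)))$. So inverse images do not increase breadth. Moreover, when $\pi$ is onto, $\pi^{-1}$ is an inclusion isomorphism between the two families of envy sets.

A \emph{class} is a collection of preferences closed under inverse images. In particular it is closed under restriction. Strict weak orders, partial orders, Pareto orders for a fixed number of criteria, and acyclic relations all form classes.

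A class need not be recognisable by any algorithm. The next lemma nevertheless makes some of its members available to a reduction.

\begin{lemma}\label{lem:ramsey}
Let $\Cl$ be a class of unbounded breadth. Given $r\geq1$, one can build in time polynomial in $r$ a member of $\Cl$ on $2r+2$ points $x_0,y_0,\dots,x_r,y_r$ that satisfies~(\ref{eq:ind}).
\end{lemma}

\begin{proof}
Such members exist for all $r$: take an independent set of size $r+1$, list it as in~(\ref{eq:ind}), and take the inverse image on $2r+2$ distinct symbols.

Colour each pair $i<j$ by the restriction of $\prec$ to $(x_i,y_i,x_j,y_j)$, read as a relation on $\{1,2,3,4\}$. There are finitely many colours. By Ramsey's theorem~\cite{Ramsey}, a sufficiently large index set contains $r+1$ indices all of whose pairs have one colour. Restriction to these indices preserves~(\ref{eq:ind}) and membership in $\Cl$.

So there is a single-coloured member for every $r$. One colour $\tau$ occurs for infinitely many $r$, hence for all $r\geq1$ by restriction. The constant $\tau$ and the number $r$ determine every entry of the relation.\qed
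\end{proof}

\section{Sequential Games and Concepts of Equilibrium}\label{sect:games}

This section restates the definitions of~\cite{LR} in terms of the outcomes that an agent can reach, and then introduces the decision problems.

\subsection{Games and Strategy Profiles}

Fix finite sets of outcomes and agents. Each agent $a$ has a preference $\prec_a$ over the outcomes, with the associated $U_a$ and $\E_a$. Irreflexivity costs nothing for subgame perfection, since a leaf whose outcome improves on itself rules out every subgame perfect equilibrium.

A \emph{game} is either a leaf, identified with its outcome, or a term $b(g_1,\dots,g_d)$, where the agent $b$ owns the root, $d\geq1$, and the $g_j$ are games. A leaf $x$ has one \emph{profile} $s$, and one sets $o(s)=x$ and $R_a(s)=\{x\}$. A profile of $b(g_1,\dots,g_d)$ is a tuple $s=(i;s_1,\dots,s_d)$, where $i$ is the choice at the root and $s_j$ is a profile of $g_j$. One sets
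\[
o(s)=o(s_i),\qquad R_b(s)=\bigcup_j R_b(s_j),\qquad R_a(s)=R_a(s_i)\ \text{ for } a\neq b.
\]
So $o(s)$ is the induced outcome, and $R_a(s)$ consists of the outcomes that $a$ can \emph{reach} by changing her own choices. It contains $o(s)$.

A profile $s$ is a \emph{Nash equilibrium} if $R_a(s)\cap U_a(o(s))=\emptyset$ for all $a$. It is a \emph{subgame perfect equilibrium} (SPE) if its restriction to every subgame is a Nash equilibrium. Outcomes induced by such profiles are called Nash outcomes and SPE outcomes.

The following lemma reduces both notions to a test on the owner of a node.

\begin{lemma}\label{lem:owner}
A profile $(i;s_1,\dots,s_d)$ of $b(g_1,\dots,g_d)$ is a Nash equilibrium if and only if $s_i$ is one and
\begin{equation}\label{eq:owner}
R_b(s_j)\cap U_b(o(s_i))=\emptyset\qquad\text{for all } j\neq i.
\end{equation}
A profile is an SPE if and only if~(\ref{eq:owner}) holds at every internal node.
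\end{lemma}

\begin{proof}
For $a\neq b$, the equilibrium condition is that of $s_i$. For $b$, it is that of $s_i$ together with~(\ref{eq:owner}). The second claim follows by induction, leaves being equilibria by irreflexivity.\qed
\end{proof}

\subsection{Decision Problems}

An instance consists of an explicit game tree and one Boolean matrix per preference. Its size $n$ is the total number of nodes, outcomes and agents. Time is measured on a random access machine. The problem \textsc{Existence} asks whether the game has an SPE. The problem \textsc{Outcome} asks whether a given outcome is an SPE outcome. Both are in NP by Lemma~\ref{lem:owner}. A problem is considered \emph{over a class} when all the preferences are promised to belong to that class.

The corresponding questions about Nash equilibria are easy.

\begin{proposition}\label{prop:nash}
For all preferences, the Nash outcomes of a game can be computed in time $O(n^3)$.
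\end{proposition}

\begin{proof}
Let $W_a(g,x)$ say that some profile $s$ of $g$ has $R_a(s)\cap U_a(x)=\emptyset$. At a leaf $z$ this means $x\not\prec_a z$. At a node owned by $a$ it is the conjunction over the children, and at any other node the disjunction. By Lemma~\ref{lem:owner}, $x$ is a Nash outcome of $b(g_1,\dots,g_d)$ if and only if it is a Nash outcome of some $g_i$ and $W_b(g_j,x)$ holds for all $j\neq i$.\qed
\end{proof}

\section{Backward Induction with Envy Sets}\label{sect:upper}

This section computes all SPE outcomes. Informally, an agent who deviates several times in a row gives up an outcome each time, and must then be kept away from the improvements of all these outcomes. No outcome given up improves on an earlier one, so the set to be avoided is an envy set.

Formally, let $T_a(g,x)$ be the family of those $F\in\E_a$ for which $g$ has an SPE $s$ with $o(s)=x$ and $R_a(s)\cap F=\emptyset$. Let $T_a(g)=\bigcup_xT_a(g,x)$. These families are \emph{down-closed}: with a set, they contain all the envy sets included in it. Moreover, $x$ is an SPE outcome of $g$ if and only if $\emptyset\in T_a(g,x)$.

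\begin{lemma}\label{lem:rec}
Let $F\in\E_a$. For a leaf $z$, one has $F\in T_a(z,x)$ if and only if $x=z$ and $x\notin F$. For $g=b(g_1,\dots,g_d)$, one has $F\in T_a(g,x)$ if and only if there is $i$ such that
\[
F\in T_a(g_i,x)\qquad\text{and}\qquad F'\in T_b(g_j)\ \text{ for all } j\neq i,
\]
where $F'=F\cup U_b(x)$ if $a=b$, and $F'=U_b(x)$ otherwise.
\end{lemma}

\begin{proof}
The leaf case is immediate. In the other case both sides fail when $x\in F$, so assume $x\notin F$. Then $F'\in\E_b$ by Lemma~\ref{lem:envy}.

By Lemma~\ref{lem:owner}, an SPE of $g$ that chooses $i$ and induces $x$ consists of an SPE $s_i$ inducing $x$ and, for $j\neq i$, SPEs $s_j$ such that $R_b(s_j)$ avoids $U_b(x)$. The set $R_a(s)$ avoids $F$ if and only if $R_a(s_i)$ does and, when $a=b$, every other $R_a(s_j)$ does. Each of these conditions concerns a single $s_j$, so the subprofiles can be chosen separately.\qed
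\end{proof}

\begin{proposition}\label{prop:upper}
If all preferences have breadth at most $m$, the SPE outcomes of a game can be computed in time $O(n^{m+3})$.
\end{proposition}

\begin{proof}
Each agent has at most $n^m$ envy sets. Generate them as in Lemma~\ref{lem:envy}, storing their characteristic vectors in a trie, and tabulate the map $(F,x)\mapsto F\cup U_a(x)$ for $x\notin F$. This costs $O(n)$ per triple $(a,F,x)$. Then apply Lemma~\ref{lem:rec} from the leaves upwards. At a node with $d$ children a triple costs $O(d)$, by first counting the $j$ with $F'\notin T_b(g_j)$. There are at most $n^{m+2}$ triples.\qed
\end{proof}

\section{Ladders}\label{sect:ladder}

This section shows that two agents can force every non-empty envy set to matter, and can make an equilibrium choose among exponentially many of them.

\subsection{Definition of Ladders}

The agents are $a$ and $b$, and the outcomes form a product $P\times Q$. Agent $a$ compares first components by a preference $\prec$ on $P$, to which $U$ refers. Agent $b$ compares second components by a preference $\lhd$ on $Q$. The only assumption on $\lhd$ is that it has an arc, written $0\lhd1$.

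\subsubsection{The Informal Way:}

The picture shows a ladder with two levels, where double lines mark the intended choices. In $e_i$, agent $b$ freely selects a payoff for $a$ from a set $X_i$.

\[
\xymatrix@R=1.3em@C=1.2em{
a \ar@{-}[r]\ar@{=}[d] & b \ar@{=}[r]\ar@{-}[d] & a \ar@{-}[rr]\ar@{=}[d]\ar@{-}[dr] & & b \ar@{=}[r]\ar@{-}[d] & a \ar@{-}[r]\ar@{=}[d] & h_1,\dots,h_t\\
(x_0,q) & (y_0,1) & e_1 & Y_2\times\{0\} & (y_0,1) & e_2 &
}
\]

If $a$ is to accept $x_0$, then $b$ must decline every exit $(y_0,1)$. So $b$ must receive $1$ at every level. The leaves in $Y_2\times\{0\}$ prevent the first level from inheriting the outcome of the second, so $a$ must enter every $e_i$. She could still walk on to the games $h_j$, which must therefore deny her the improvements of all the selected payoffs at once.

\subsubsection{The Formal Way:}

Take $x_0\prec y_0$, an integer $r\geq0$, and non-empty subsets $X_0=\{x_0\},X_1,\dots,X_r$ and $Y_1,\dots,Y_r$ of $P$ such that:
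\begin{itemize}
\item[(L1)] $U(X_i)\cap(X_j\cup Y_j)=\emptyset$ for $0\leq i<j\leq r$;
\item[(L2)] for $1\leq j\leq r$, every element of $X_j$ has an improvement in $Y_j$.
\end{itemize}
Take also $q\in\{0,1\}$ and games $h_1,\dots,h_t$ all of whose leaves have second component $0$. Below, a subscripted argument stands for a list of children. For $1\leq i\leq r$, define
\begin{align*}
e_i&=b\big((x,1)_{x\in X_i}\big), & f_i&=a\big(e_i,\ g_{i+1},\ (y,0)_{y\in Y_{i+1}}\big)\quad\text{if } i<r,\\
g_i&=b\big((y_0,1),\ f_i\big), & f_r&=a(e_r,h_1,\dots,h_t).
\end{align*}
The \emph{ladder} $L$ is $a((x_0,q),g_1)$ if $r\geq1$, and $a((x_0,q),h_1,\dots,h_t)$ if $r=0$. A profile of $L$ \emph{stops} if it chooses the first child of the root. A \emph{selection} is a set $S=\{\xi_0,\dots,\xi_r\}$ with $\xi_i\in X_i$ for all $i$.

\begin{lemma}\label{lem:ladder}
The ladder has an SPE that stops if and only if there is a selection $S$ such that every $h_j$ has an SPE $s_j$ with $R_a(s_j)\cap(U(S)\times Q)=\emptyset$.
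\end{lemma}

\begin{proof}
For $r=0$ this is Lemma~\ref{lem:owner}, so let $r\geq1$.

Consider an SPE that stops. Agent $a$ can steer the play from the root to $g_1$. If she can steer it to $g_i$, then $b$ chooses $f_i$ there, because $x_0\prec y_0$. She can then steer it to $g_{i+1}$ if $i<r$. So $b$ chooses $f_i$ for all $i$. Since $0\lhd1$, condition~(\ref{eq:owner}) at $g_i$ shows that the outcome of $f_i$ does not have second component $0$.

Therefore $a$ chooses $e_r$ in $f_r$. Let $i<r$ and suppose that she chooses $e_{i+1}$ in $f_{i+1}$. The outcome of $g_{i+1}$ is then in $X_{i+1}\times\{1\}$, so by (L2) she prefers one of the leaves $(y,0)$ of $f_i$ to it. Hence she does not choose $g_{i+1}$ in $f_i$. She does not choose a leaf $(y,0)$ either, by the previous paragraph. By downward induction, she chooses $e_i$ for all $i$.

Let $(\xi_i,1)$ be the choice of $b$ in $e_i$, and let $\xi_0=x_0$. Agent $a$ can steer the play to every $h_j$, both from the root and from every $f_i$. So the restriction $s_j$ of the SPE to $h_j$ lets her reach no improvement of any $\xi_i$.

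Conversely, let $S$ and the $s_j$ be given. Stop at the root, choose $f_i$ in $g_i$, choose $e_i$ in $f_i$, choose $(\xi_i,1)$ in $e_i$, and play $s_j$ in $h_j$. At $g_i$ and $e_i$, the induced outcome and all the rejected children have second component $1$, so~(\ref{eq:owner}) holds by irreflexivity of $\lhd$. At $f_i$, or at the root for $i=0$, agent $a$ receives $\xi_i$. Through the rejected children she can reach only payoffs in $X_k\cup Y_k$ with $k>i$, and outcomes in the sets $R_a(s_j)$. None improves on $\xi_i$, by (L1) and by assumption. Lemma~\ref{lem:owner} concludes.\qed
\end{proof}

One special case is used twice. Let $h_j=b((y,0)_{y\in Z_j})$ for non-empty sets $Z_j\subseteq P$. Every profile of $h_j$ is an SPE and lets $a$ reach exactly the chosen leaf. So the ladder has an SPE that stops if and only if
\begin{equation}\label{eq:select}
\text{some selection $S$ satisfies } Z_j\not\subseteq U(S) \text{ for all } j.
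\end{equation}

\subsection{Detecting and Enforcing the Stop}

The next lemma turns stopping into an instance of either decision problem.

\begin{lemma}\label{lem:stop}
\begin{enumerate}
\item If $q=1$, a profile of $L$ stops if and only if it induces $(x_0,1)$.
\item Let $q=0$ and $r\geq1$. Suppose that every element of $Q$ has an improvement, and that $1$ is the only improvement of $0$. Then the game
\[L'=b\big(L,\ (x_0,p)_{p\in Q\setminus\{1\}}\big)\]
has a Nash equilibrium. It has an SPE if and only if $L$ has an SPE that stops.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Irreflexivity gives $x_0\neq y_0$. If $x_0\in X_j$ with $j\geq1$, then (L2) contradicts (L1). So no other leaf carries $(x_0,1)$.

2. Take a profile of $L$ that stops, and let $b$ choose the leaf $(x_0,0)$ at the new root. He cannot reach the payoff $1$, so~(\ref{eq:owner}) holds there. By Lemma~\ref{lem:owner}, the result is a Nash equilibrium, and it is an SPE if the profile of $L$ is one.

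If the profile of $L$ does not stop, then $b$ can reach $(y_0,1)$ in $g_1$. From the root of $L'$ he can thus reach every payoff in $Q$, including an improvement of his current one. Such a profile of $L'$ is not an equilibrium.\qed
\end{proof}

\section{Lower Bounds}\label{sect:lower}

This section first bounds the information that any backward induction must carry. It then proves the dichotomy, bounds the exponent, and treats examples.

\subsection{Limitation of Backward Induction}

Fix the agents, outcomes and preferences. A \emph{generalised backward induction} is a map $\sigma$ defined on all games such that $\sigma(b(g_1,\dots,g_d))$ depends only on $b$ and on the list $\sigma(g_1),\dots,\sigma(g_d)$. Its values are called \emph{summaries}, and its number of bits is the binary logarithm of their number. It is \emph{complete} if $\sigma(g)$ determines the set of SPE outcomes of $g$. No limit is placed on the computation at a node, nor on any preprocessing of the preferences, such as topological sorting.

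The following theorem shows that the families of Section~\ref{sect:upper} are essentially unavoidable.

\begin{theorem}\label{thm:summary}
Let $\prec$ be a preference on a set $P$ of size $N\geq1$, and let $D$ be the number of down-closed families of its envy sets. Let the outcomes be $P\times\{0,1\}$, where agent $a$ compares first components by $\prec$ and agent $b$ compares second components by the usual order. Every complete generalised backward induction has at least $D-2$ summaries, and there is one with at most $(3D)^{2N}$ summaries.
\end{theorem}

\begin{proof}
For the upper bound, let $\sigma(g)$ list $T_a(g,x)$ and $T_b(g,x)$ for the $2N$ outcomes $x$. This is a complete generalised backward induction by Lemma~\ref{lem:rec}. Each $T_a(g,x)$ takes at most $D$ values. Agent $b$ has two nested envy sets, so each $T_b(g,x)$ takes at most three values.

For the lower bound, let $F$ be a non-empty envy set. By Lemma~\ref{lem:envy}, $F=U(\{x_0,\dots,x_r\})$ for a list satisfying~(\ref{eq:ind}). The sets $X_i=\{x_i\}$ and $Y_i=\{y_i\}$ satisfy (L1) and (L2). Write $L_F[h]$ for the corresponding ladder with $q=1$ and the single bottom game $h$. Also let
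\[h^F=a\big((y,0)_{y\in P\setminus F}\big).\]
Since $x_r\notin F$ and $U(x_r)\subseteq F$, choosing $(x_r,0)$ is an SPE of $h^F$.

There are $D-2$ down-closed families other than $\emptyset$ and $\{\emptyset\}$. For such a family $\D$, let
\[h_\D=b\big((h^{G})_{G\in\D\setminus\{\emptyset\}}\big).\]
Agent $b$ receives $0$ everywhere in this game, so he may choose any child. Hence the sets $R_a(s)$, for $s$ an SPE of $h_\D$, are exactly the sets $(P\setminus G)\times\{0\}$ with $G\in\D\setminus\{\emptyset\}$. By Lemmas~\ref{lem:ladder} and~\ref{lem:stop}, $(x_0,1)$ is an SPE outcome of $L_F[h_\D]$ if and only if $F\subseteq G$ for some $G\in\D$, that is, if and only if $F\in\D$.

Two distinct such families $\D$ and $\D'$ differ on a non-empty $F$. If $\sigma(h_\D)=\sigma(h_{\D'})$, then $\sigma(L_F[h_\D])=\sigma(L_F[h_{\D'}])$, although these two games have different SPE outcomes. So a complete $\sigma$ separates all the $h_\D$.\qed
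\end{proof}

The bound is doubly exponential even where the theorem of~\cite{LR} applies.

\begin{corollary}\label{cor:bits}
In the setting of Theorem~\ref{thm:summary}, the following hold for complete generalised backward inductions.
\begin{enumerate}
\item Some acyclic preferences require $\Omega(2^N/\sqrt N)$ bits, and $O(N2^N)$ bits suffice for every preference.
\item A number of bits polynomial in $N$ suffices for all members of a class if and only if the class has bounded breadth.
\end{enumerate}
\end{corollary}

\begin{proof}
Distinct families of envy sets of one fixed cardinality have distinct down-closures. So $\log_2D$ is at least the number of envy sets of any given cardinality, and
\[|\E|/(N+1)\leq\log_2D\leq|\E|\leq2^N.\]
Let the only arcs on $P=\{1,\dots,N\}$ be $i\prec i+1$. Every subset of $\{2,\dots,N\}$ is an envy set, so $\log_2D\geq\binom{N-1}{\lfloor (N-1)/2\rfloor}$. This proves the first claim.

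For breadth at most $m$ one has $|\E|\leq(N+1)^m$. For unbounded breadth, Lemma~\ref{lem:ramsey} gives members with $|\E|\geq2^{N/2}$ for all even $N\geq4$. This proves the second claim.\qed
\end{proof}

\subsection{General Case}

The same boundary applies to arbitrary algorithms, unless P equals NP.

\begin{theorem}\label{thm:dichotomy}
Let $\Cl$ be a class of preferences.
\begin{enumerate}
\item If $\Cl$ has bounded breadth, then \textsc{Outcome} and \textsc{Existence} over $\Cl$ are solvable in polynomial time, for any number of agents.
\item If $\Cl$ has unbounded breadth, then \textsc{Outcome} over $\Cl$ is NP-complete, even for two agents.
\item If $\Cl$ has unbounded breadth and contains a preference with a cycle, then \textsc{Existence} over $\Cl$ is NP-complete, even for two-agent games that have a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:upper}. For the other two, take a CNF formula with $r\geq1$ variables and non-empty clauses $K_1,\dots,K_t$. Number the two literals of the $i$-th variable $2i-1$ and $2i$, and write $\bar k$ for the negation of the literal $k$. By Lemma~\ref{lem:ramsey}, build a member of $\Cl$ on $P=\{x_0,y_0,\dots,x_{2r},y_{2r}\}$ that satisfies~(\ref{eq:ind}). Let
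\[
X_i=\{x_{2i-1},x_{2i}\},\qquad Y_i=\{y_{2i-1},y_{2i}\},\qquad Z_j=\{y_{\bar k}: k\in K_j\}.
\]
Conditions (L1) and (L2) follow from~(\ref{eq:ind}). Selections $S$ correspond to truth assignments, the literal $k$ being true when $x_k\in S$. By~(\ref{eq:ind}), $y_{\bar k}\in U(S)$ if and only if $k$ is false. So~(\ref{eq:select}) holds if and only if the formula is satisfiable.

For the second claim, let $\lhd$ be the restriction of a fixed member of $\Cl$ to the two ends of an arc, and apply Lemma~\ref{lem:stop}.1. For the third claim, let $\lhd$ be the restriction of a fixed cyclic member of $\Cl$ to a shortest cycle. Any further arc would give a shorter cycle, so each element has exactly one improvement, and Lemma~\ref{lem:stop}.2 applies.

In both cases the two preferences on $P\times Q$ are inverse images of members of $\Cl$, and the instance is built in polynomial time.\qed
\end{proof}

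The only case left is \textsc{Existence} over a class of acyclic preferences, where the answer is always positive by~\cite{LR}. Two agents are needed for hardness. With one agent, $R_a(s)$ does not depend on the choices in $s$, so Lemma~\ref{lem:owner} gives a polynomial recursion on sets of outcomes.

\subsection{The Bounded Breadth Case}

The \emph{strong exponential time hypothesis}~\cite{IP} states that for every $\delta>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Under this hypothesis, the exponent in Proposition~\ref{prop:upper} is optimal up to an additive constant.

\begin{theorem}\label{thm:seth}
Assume the strong exponential time hypothesis. Let $r\geq3$ and $\varepsilon>0$. None of the following two-agent problems can be solved in time $O(n^{r-\varepsilon})$:
\begin{enumerate}
\item \textsc{Outcome} for partial orders of breadth at most $2r+1$;
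\item \textsc{Outcome} or \textsc{Existence} for preferences of breadth at most $r+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
One may assume $\varepsilon\leq1$. Take a $k$-CNF formula with $\nu$ variables and $t$ distinct non-empty clauses, so that $t$ is polynomial in $\nu$. After padding, split the variables into $r$ blocks of size $\nu/r\geq1$. Let $P$ consist of $x_0$, $y_0$, and two points $x_{i\alpha}$ and $y_{i\alpha}$ for every block $i$ and assignment $\alpha$ of that block. The arcs are $x_0\prec y_0$, and $x_{i\alpha}\prec y_{i\beta}$ for $\alpha\neq\beta$. Let $X_i$ consist of the $x_{i\alpha}$ and $Y_i$ of the $y_{i\alpha}$.

This relation is a partial order, as it has no path of length two. An independent set contains no $y$-point. It contains at most two points of each $X_i$, because the improvements of any two of them cover $Y_i$. So the breadth is at most $2r+1$.

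For the second claim, add the arcs $x_{i\alpha}\prec x_{i\beta}$ for all $\alpha\neq\beta$. An acyclic set now contains at most one point of each $X_i$, so the breadth is at most $r+1$.

Both relations satisfy (L1) and (L2). Let $Z_j$ consist of the $y_{i\alpha}$ such that $\alpha$ makes a literal of the $j$-th clause true. A selection $S$ picks one assignment $\alpha_i$ per block, and $Y_i\setminus U(S)=\{y_{i\alpha_i}\}$. So~(\ref{eq:select}) again expresses satisfiability. Apply Lemma~\ref{lem:stop} with $Q=\{0,1\}$, using the single arc $0\lhd1$ for \textsc{Outcome} and the cycle $0\lhd1\lhd0$ for \textsc{Existence}. Both have breadth $1$.

The instance has size $n=O(rt\,2^{\nu/r})$ and is built in time $n^2\nu^{O(1)}$. Since $r-\varepsilon\geq2$, an algorithm as in the statement would decide satisfiability in time $2^{(1-\varepsilon/r)\nu}\nu^{O(1)}$ for every fixed $k$, against the hypothesis.\qed
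\end{proof}

\subsection{Examples}

\subsubsection{Thresholds and Partial Orders}

Suppose that an agent prefers $y$ to $x$ when $u(y)>u(x)+\varepsilon$, for a real payoff $u$ and some $\varepsilon\geq0$. The sets $U(x)$ are nested, so the breadth is at most $1$. The outcomes of pure subgame perfect $\varepsilon$-equilibria can thus be computed in time $O(n^4)$ for any number of agents.

The breadth of a partial order is the largest number of disjoint, mutually incomparable two-element chains in it. Indeed, the lower ends of such chains form an independent set. Conversely, in~(\ref{eq:ind}), if a point of $\{x_i,y_i\}$ were below or equal to a point of $\{x_j,y_j\}$ with $i\neq j$, transitivity would give $x_i\prec y_j$. In particular, partial orders of bounded width are on the polynomial side.

\subsubsection{Two Criteria}

Order the points $x_k=(-3k,3k)$ and $y_k=(-3k+1,3k+1)$ by Pareto dominance. The only arcs are $x_k\prec y_k$, so these points can replace Lemma~\ref{lem:ramsey} in the proof of Theorem~\ref{thm:dichotomy}. Hence \textsc{Outcome} is NP-complete when one agent has two integer criteria and the other just wins or loses. If the single arc $1\lhd0$ is added between the payoffs of the second agent, \textsc{Existence} changes from trivial to NP-complete.

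\subsubsection{Benevolent Selfishness}

Let outcomes be integer payoff vectors, with one component per agent. A \emph{selfish-benevolent} agent~\cite{LR} prefers one vector to another if it pays her strictly more, or if it Pareto dominates the other. Such agents differ from traditional ones only in their treatment of ties, and this is enough for hardness.

\begin{proposition}
\textsc{Outcome} is polynomial for two selfish-benevolent agents and NP-complete for three.
\end{proposition}

\begin{proof}
With two agents each preference is lexicographic, hence of breadth at most $1$.

With three agents $a$, $b$ and $c$, take a formula and number its literals as in the proof of Theorem~\ref{thm:dichotomy}. Let $x_k=(0,-3k,3k)$ for $0\leq k\leq2r+1$, let $y_k=(0,-3k+1,3k+1)$ for $1\leq k\leq2r$, and let $z=x_{2r+1}$. Among these outcomes the only arcs of $a$ are $x_k\prec_a y_k$. Define
\begin{align*}
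h_j&=c\big(a(z,y_{\bar k})_{k\in K_j}\big),\\
g_{r+1}&=c\big((1,0,6r+2),\ a(z,h_1,\dots,h_t)\big),\\
g_i&=b\big((1,-6i-1,0),\ a(x_{2i-1},x_{2i},g_{i+1})\big)\qquad(1\leq i\leq r).
\end{align*}
Call the first child of each $g_i$ its exit. It suffices to show that $x_0$ is an SPE outcome of $a(x_0,g_1)$ if and only if the formula is satisfiable.

Consider an SPE inducing $x_0$. No exit is chosen, since $a$ could reach the first chosen one and receive $1$. So $c$ receives at least $6r+2$ in $g_{r+1}$, whose outcome must be $z$. Likewise, $b$ receives at least $-6i-1$ in $g_i$ for $i\leq r$, which excludes every $x_k$ with $k>2i$. By downward induction, the outcome of $g_i$ is $x_{2i-1}$ or $x_{2i}$. Declare the corresponding literal true. If $c$ chooses the literal $k$ in $h_j$, then $a$ can reach $y_{\bar k}$ from every $g_i$. So no $g_i$ has outcome $x_{\bar k}$, and $k$ is true. Every clause is thus satisfied.

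Conversely, take a satisfying assignment. Let $a$ choose $x_0$ at the root, the true literal at each level, and $z$ elsewhere. Let no exit be chosen, and let $c$ choose a true literal in each $h_j$. Each exit pays the agent who declines it strictly less than the induced outcome. In $h_j$, agent $c$ can reach only $z$. At each of her nodes, $a$ obtains $x_0$, $z$, or $x_k$ for a true $k$, and she can reach only $x$-points and points $y_k$ for false $k$. So~(\ref{eq:owner}) holds at every node.\qed
\end{proof}

\section{Conclusion}

Acyclicity decides whether preferences guarantee an equilibrium in every game, and at that level Nash equilibria and subgame perfect equilibria behave alike. For a given game they separate. Nash outcomes are always easy to find, while the difficulty of subgame perfection is governed by breadth. For a class of preferences, the following statements are equivalent, the last one under the assumption that P differs from NP:
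\begin{itemize}
\item The class has bounded breadth.
\item Against an agent who wins or loses, a backward induction with summaries of polynomially many bits finds all subgame perfect outcomes.
\item The subgame perfect outcomes of games over the class can be computed in polynomial time.
\end{itemize}

One gap remains. For partial orders of breadth $m$, the results above place the best exponent between roughly $m/2$, conditionally, and $m+3$. The proof of the stronger bound $m-1$ uses cycles to stop two points of one block from being independent. It is open whether transitivity allows a substantially faster algorithm.

\end{document}
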